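# How Large Must a Gradient Sketch Be for RLVR Rollout Filtering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rollout filtering keeps $k$ of $n$ sampled responses, and joint-error selection keeps the subset whose gradient is closest to that of the full group. The choice is usually made from a short sketch of each response gradient. We determine how large that sketch must be in the worst case, for balanced binary rewards, even $k\le n/2$, and sufficiently many parameters. Let $H=\ln\binom nk$. For large $k$, small $\varepsilon$, and gradients of norm at most $G$, we show that $\Theta(H/\varepsilon^2)$ bits per response are necessary and sufficient to reach the best squared error up to a factor $1+\varepsilon$ and an additive $\varepsilon G^2/k$. The lower bound allows nonlinear encoders and unlimited rounds of broadcast, provided each encoder sees only its own gradient. Its proof rests on a new inequality obtained from Gaussian optimal transport. For adaptive linear sketches and approximation ratio $\rho=e^{o(H)}$, the optimal number of rows as $k\to\infty$ is $(2+o(1))H/(\ln\rho+1/\rho-1)$ whenever $k/n\to0$ or $\rho\to\infty$. Finally, when $n=2k$ and a reward-balanced subset has zero error, the threshold for removing almost all of the reward-only error is $(1+o(1))n$ bits per response.

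## 1 Introduction

Group-based reinforcement learning with verifiable rewards (RLVR) samples several responses to a prompt and combines their gradients with group-relative advantages (Shao et al., 2024). Rollout filtering updates on only some of these responses (Lin et al., 2025; Xu et al., 2026). A filter must then decide, from limited information, which subset best preserves the update.

Anonymous (2026) study two extremes of this problem. They compute the exact minimax error of filters that see only rewards, and they analyze cosine and joint-error selection when the gradient geometry is known exactly. Their practical selector lies between these extremes, since it searches all subsets using a 128-dimensional sketch of each gradient. Its measured error falls as the sketch grows, but their guarantees do not cover sketches.

A union bound shows that a random projection with $O(\ln\binom nk/\varepsilon^2)$ rows preserves the error of every subset. At a half-group budget this is linear in $n$, whereas $O(\log n/\varepsilon^2)$ rows preserve all pairwise distances. One might hope to do much better. A filter needs just one good subset, its encoders need not be linear, and it could ask follow-up questions about the responses that look promising.

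We ask: *how much must a filter learn about each gradient to select almost as well as an oracle that knows them all?* For balanced binary rewards and high parameter dimension, we give three answers.

- **Nonlinearity and interaction save at most a constant factor.** For bounded gradients, large $k$, and small $\varepsilon$, selection to accuracy $\varepsilon$ takes $\Theta(\ln\binom nk/\varepsilon^2)$ bits per response in the broadcast model (Theorem 2). At $n=2k$, producing an $n$-bit answer takes $\Theta(n^2/\varepsilon^2)$ bits of communication.
- **Gaussian projection has the optimal leading constant.** Among adaptive linear sketches, it is asymptotically optimal when $k=o(n)$ or the allowed approximation ratio grows. Otherwise it is optimal up to a constant factor (Theorem 3).
- **The reward-only barrier has a sharp price.** Suppose $n=2k$ and a perfect reward-balanced subset exists. Then $o(n)$ bits per response leave the reward-only minimax error asymptotically unchanged, and the threshold for making it negligible is $n$ bits (Theorem 4).

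## 2 Related Work

**Selection from compressed gradients.** CRAIG and GRAD-MATCH choose subsets that reconstruct a full gradient (Mirzasoleiman et al., 2020; Killamsetty et al., 2021). At language-model scale, selection and reweighting use random projections (Xia et al., 2024; Agrawal et al., 2026) or output-layer proxies (Chang et al., 2026). Inane et al. (2026) prove statistical limits on data selection that come from an unknown data distribution. In our setting the group is fixed, and the only obstacle is compression. We take the objective and the reward-only benchmark from Anonymous (2026).

**Lower bounds for sketching.** Tight bounds are known for preserving all distances in a point set (Larsen and Nelson, 2017) and all norms in a subspace (Nelson and Nguyen, 2014). The closest result is by Mai et al. (2023), who obtain the order $k\log(n/k)/\varepsilon^2$ for oblivious linear sketches of sparse least squares. Our lower bounds concern a selector that returns only a subset. Theorem 2 assumes neither linearity nor obliviousness, and Theorem 3 identifies the constant and the dependence on large approximation ratios.

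**Communication and information inequalities.** Chakrabarti and Regev (2012) proved the two-party $\Omega(1/\varepsilon^2)$ bound for Gap-Hamming by showing that inner products still fluctuate on large rectangles. Hadar et al. (2019) gave an information-theoretic proof. For $n$ parties, Woodruff and Zhang (2012) obtain order $n/\varepsilon^2$, up to logarithms, for estimating the norm of one prescribed sum. Theorem 1 can be viewed as a many-party, large-deviation form of the Chakrabarti–Regev idea, which lets it handle a choice among exponentially many sums. Its main tool is the transport inequality of Talagrand (1996).

Theorem 3 uses the negatively spiked Wishart model and a conditioned second moment, following Perry et al. (2018) and the all-or-nothing analyses of Reeves et al. (2019) and Niles-Weed and Zadik (2020). Theorem 4 applies a Brascamp–Lieb inequality to protocol rectangles, much as Guruswami and Radhakrishnan (2016) apply hypercontractivity for two parties.

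## 3 Preliminary Study: Counting Revealed Variance Is Not Enough

Take $n=2k$, consider only reward-balanced subsets, and let the gradients be independent standard Gaussian vectors $X_1,\dots,X_n\in\mathbb R^D$. Up to a common factor, the error of a subset is $\|\sum_i x_iX_i\|^2$ for some $x\in\{\pm n^{-1/2}\}^n$. A random subset has mean error $D$. For $D\gg n$, the best subset improves on this by order at least $\sqrt{Dn}$ (Appendix A.3). Accuracy $\varepsilon$ therefore becomes demanding at $D\approx n/\varepsilon^2$.

Suppose each response broadcasts $b$ bits. Given the transcript, the $X_i$ are still independent, with means $\mu_i$. The expected error of the selected subset is therefore at least
$$D-\frac1n\sum_i\mathbb E\|\mu_i\|^2\ \ge\ D-2b\ln2 .$$
The inequality holds because shifting a standard Gaussian's mean by $\mu$ costs at least $\|\mu\|^2/2$ in relative entropy. This gives only $b\gtrsim\sqrt{Dn}\approx n/\varepsilon$.

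The calculation allows the revealed means to cancel perfectly. To reach $n/\varepsilon^2$, we must show that no protocol can arrange so much cancellation, even though later speakers hear earlier ones.

## 4 Method

### 4.1 Full-group reference and subset gradients

A group has rewards $q_i$ and score gradients $z_i\in\mathbb R^d$, collected in $Z=[z_1,\dots,z_n]$. Throughout, $n$ and $k$ are even, $2\le k\le n/2$, and exactly half of the rewards are one, the rest being zero. Put $s_i=2q_i-1$ and $H=\ln\binom nk$. A size-$k$ subset is *balanced* if it contains $k/2$ successes.

For a nonempty set $U\subseteq F=\{1,\dots,n\}$ with reward mean $\mu_U$ and standard deviation $\sigma_U$, define
$$(w_U)_i=\frac{\mathbf 1\{i\in U\}}{|U|}\,\frac{q_i-\mu_U}{\sigma_U+\varepsilon_a},\qquad g_U=Zw_U .$$
Here $0<\varepsilon_a\le1/2$, and we write $a=(1+2\varepsilon_a)^{-1}$. These are *recomputed* advantages. *Fixed* advantages use $\mu_F$ and $\sigma_F$ for every $U$, which turns the problem into unweighted mean matching for the vectors $s_iz_i$. Theorems 2–4 hold under either convention.

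For $|S|=k$, let
$$u_S=w_S-w_F,\qquad E(S)=\|Zu_S\|^2,\qquad E_\star=\min_{|S|=k}E(S),\qquad R(S)=\frac{E(S)}{\|g_F\|^2}.$$
Every matrix $Z$ is realizable. Add one response with feature $-\sum_iz_i$ and take the linear-softmax policy at parameter zero.

### 4.2 Two kinds of sketch

**Broadcast protocols.** Each response has a holder who knows $z_i$. The rewards and any randomness are public. Holders write bits on a shared board, and the board determines who writes next and when to stop. A bit may be any measurable function of the writer's gradient and the public information. The subset $\widehat S$ is computed from the public information at the end. In a *$b$-bit protocol*, no holder ever writes more than $b$ bits.

**Adaptive linear sketches.** The selector chooses $p_1,\dots,p_m\in\mathbb R^d$ in sequence and observes each $Z^{\mathsf T}p_t\in\mathbb R^n$ exactly. Each row $p_t$ may depend on earlier answers and on randomness. A row corresponds to one forward-mode derivative of the group's log probabilities.

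Neither model restricts computation.

### 4.3 A limit on what selection can cancel

Let $\gamma=\mathcal N(0,I_D)$. The next inequality is the main tool. It does not refer to rewards or subsets.

**Theorem 1** (Selection inequality). *Let $X=[X_1,\dots,X_n]$ have independent columns with law $\gamma$. Let $W$ be a random variable given which the columns are still independent, with conditional laws $\nu_i$. Let $x=x(W)$ take values in a finite subset $\mathcal X$ of the unit ball of $\mathbb R^n$. Put*
$$L=\ln|\mathcal X|,\qquad \omega=\max_{x\in\mathcal X}\sum_ix_i^4,\qquad J=\mathbb E\sum_ix_i^2\,\mathrm{KL}(\nu_i\|\gamma).$$
*Then for every $0<\lambda\le1/2$,*
$$\mathbb E\big[D\|x\|^2-\|Xx\|^2\big]\ \le\ \frac{2L}{\lambda}+4\lambda J+\lambda^3D+3\sqrt{D\omega L}.\tag{1}$$

The first two terms balance at order $\sqrt{LJ}$. This replaces the bound of order $J$ from Section 3.

**Proof sketch.** Given $W$, we resample the columns so that each keeps its conditional law but they become slightly anticorrelated along $x$. To do so, we start from correlated Gaussians and transport each one to $\nu_i$. If $W$ reveals little, the transport moves them little, and nearly all of the added anticorrelation survives. The resampled columns then carry both the selector's cancellation and the added cancellation, while their relative entropy pays only for the latter. A union bound over $\mathcal X$ limits the sum (Appendix A.2).

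## 5 Results

### 5.1 Q1: Can nonlinear or interactive summaries beat random projection?

Call a protocol *$\varepsilon$-accurate* if, on every group with $\max_i\|z_i\|\le G$, with probability at least $2/3$,
$$E(\widehat S)\le(1+\varepsilon)E_\star+\varepsilon G^2/k.\tag{2}$$
The scale $G^2/k$ is the order of the worst-case error of a random balanced subset.

**Theorem 2** (Bits per response). *There are absolute constants $c,C,k_0,\varepsilon_0>0$ such that the following hold for $k_0\le k\le n/2$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) In every dimension, there is an $\varepsilon$-accurate one-round protocol with at most $CH/\varepsilon^2$ bits per response.*

*(b) If $d\ge H/\varepsilon^2$, every $\varepsilon$-accurate $b$-bit protocol has $b\ge cH/\varepsilon^2$. Its longest transcript has at least $ckH/\varepsilon^2$ bits.*

Part (b) also applies to the stronger guarantee $R(\widehat S)\le(1+\varepsilon)\min_SR(S)$.

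**Proof sketch.** A Gaussian projection with dithered rounding gives (a). For (b), each gradient is a reward signal plus independent Gaussian noise in dimension $D\asymp H/\varepsilon^2$. The oracle cancels order $\sqrt{DH}$ of the noise. By Theorem 1, matching a constant fraction of this takes order $D$ bits per response (Appendix A.3).

### 5.2 Q2: How many rows does a linear sketch need?

Let $m^*(\rho)$ be the least $m$ such that, in every dimension, some selector with $m$ adaptive rows achieves $E(\widehat S)\le\rho E_\star$ with probability at least $2/3$ on every group. Define
$$\psi(\rho)=\ln\rho+1/\rho-1 .$$

**Theorem 3** (Rows). *Consider any sequence of parameters with $k\to\infty$, $\rho>1$, and $\ln\rho=o(H)$. Then $m^*(\rho)=\Theta(H/\psi(\rho))$, with absolute implied constants. If also $k/n\to0$ or $\rho\to\infty$, then*
$$m^*(\rho)=(2+o(1))\,\frac{H}{\psi(\rho)}.\tag{3}$$
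*In all cases, joint-error selection on a nonadaptive Gaussian sketch succeeds with the number of rows in (3).*

For $k=o(n)$ and $\varepsilon\to0$, ratio $1+\varepsilon$ thus takes $(4+o(1))H/\varepsilon^2$ rows. For $k\to\infty$ and $1\ll m\ll H$, the best achievable ratio is
$$\binom nk^{(2+o(1))/m}.$$

**Proof sketch.** The upper bound is a chi-square union bound. For the lower bound, we reduce the noise variance along one hidden subset's coefficient vector. Each adaptive row reveals just one independent sample. Below the threshold, no estimate built from these samples correlates appreciably with the hidden subset (Appendix A.4).

### 5.3 Q3: What does it cost to escape the reward-only barrier?

Let $n=2k$, and suppose $V=(a^2G^2-1)/(n-2)$ lies in $(0,1]$. Consider groups with $\|g_F\|\ge1$ and $\max_i\|z_i\|\le G$ in which some balanced subset has zero error. Let $\mathcal R(b)$ be the minimax value of $\mathbb ER(\widehat S)$ over $b$-bit protocols on this class, with the supremum taken over $d$. For recomputed advantages, Theorem 3 of Anonymous (2026) and its hard family give $\mathcal R(0)=V$.

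**Theorem 4** (Threshold at $n$ bits). *For every integer $b\ge0$,*
$$V\left(1-\frac b{n-1}-\frac{\log_2(2n^2)}n\right)_+^2\ \le\ \mathcal R(b)\ \le\ 8n^2\,2^{\,n-b}\,V.\tag{4}$$
*The lower bound holds even if only the total length is restricted, to $nb$ bits.*

So $\mathcal R(b)=o(V)$ requires $b\ge(1-o(1))n$, and $b=n+\lceil3\log_2n\rceil$ suffices. Every response must send about as many bits as it takes to name the whole subset.

**Proof sketch.** An additive fingerprint identifies a perfect subset. Conversely, plant one exact signed dependence among Gaussian gradients. A Brascamp–Lieb inequality shows that a transcript of $B$ bits reveals at most $B/(n-1)$ bits about the signs (Appendix A.5).

## 6 Conclusion

In both sketch models, the information needed about each gradient is governed by the logarithm of the number of candidate subsets. Random projection meets this requirement up to a constant factor, and with the exact constant in the regimes of (3).

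These are worst-case results for large groups, and they do not prescribe a sketch size for a particular model at $n=16$. The lower bounds also do not cover encoders that see several gradients or their exact sums. A substantially smaller sketch must therefore rely on such access, or on structure that independent Gaussian noise lacks.

### AI use statement

This paper, including its proofs, was written by an AI system. It reports no experiments.

## References

Agrawal, P., Chanda, P., Khatri, I., Ramakrishnan, G., Mishra, B., and Jawanpuria, P. Minibatch selection for language models via partition matroid constrained gradient matching. arXiv:2606.07954, 2026.

Anonymous. Rethinking surrogate criteria for RLVR rollout filtering. Submission to ICLR 2027, 2026.

Chakrabarti, A. and Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.

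Chang, P., et al. SALT: When more rollouts don't help in group-based policy optimization and how to make them matter. arXiv:2606.05800, 2026.

Chen, W.-K., Dafnis, N., and Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.

Guruswami, V. and Radhakrishnan, J. Tight bounds for communication-assisted agreement distillation. *CCC*, 2016.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. *STOC*, 2019.

Inane, A. M., Haghifam, M., Dziugaite, G. K., and Mitliagkas, I. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

Killamsetty, K., et al. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. *ICML*, 2021.

Larsen, K. G. and Nelson, J. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

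Lin, Z., Lin, M., Xie, Y., and Ji, R. CPPO: Accelerating the training of group relative policy optimization-based reasoning models. *NeurIPS*, 2025.

Mai, T., Munteanu, A., Musco, C., Rao, A., Schwiegelshohn, C., and Woodruff, D. Optimal sketching bounds for sparse linear regression. *AISTATS*, 2023.

Mirzasoleiman, B., Bilmes, J., and Leskovec, J. Coresets for data-efficient training of machine learning models. *ICML*, 2020.

Nelson, J. and Nguyen, H. L. Lower bounds for oblivious subspace embeddings. *ICALP*, 2014.

Niles-Weed, J. and Zadik, I. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 2018.

Reeves, G., Xu, J., and Zadik, I. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

Shao, Z., et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

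Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

Woodruff, D. P. and Zhang, Q. Tight bounds for distributed functional monitoring. *STOC*, 2012.

Xia, M., Malladi, S., Gururangan, S., Arora, S., and Chen, D. LESS: Selecting influential data for targeted instruction tuning. *ICML*, 2024.

Xu, Y. E., Savani, Y., Fang, F., and Kolter, J. Z. Not all rollouts are useful: Down-sampling rollouts in LLM reinforcement learning. *TMLR*, 2026.

# Appendix

## A Proofs

The letters $c,C$ denote positive absolute constants that may change between lines. We use $k\ln(n/k)\le H\le k\ln(en/k)$ and $H\ge\ln n$.

### A.1 Coefficient identities and standard tools

Under recomputed advantages, call $S$ *regular* if its number $j$ of successes lies in $[k/4,3k/4]$. Under fixed advantages, call every subset regular.

**Lemma 5.**

1. *Every subset has $\|u_S\|^2\le4/k$.*
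2. *If $S$ is balanced, or advantages are fixed, then $(u_S)_i=as_i(\mathbf 1\{i\in S\}/k-1/n)$. Hence $\langle s,u_S\rangle=0$ and $\|u_S\|^2=a^2(1/k-1/n)$.*
3. *Under recomputed advantages, $\langle s,u_S\rangle\ne0$ for unbalanced $S$, and $\langle s,u_S\rangle^2>1/250$ for irregular $S$.*
4. *If $S$ is regular, then $1/(4k)\le s_i(w_S)_i\le2/k$ for $i\in S$.*
5. *If $n=2k$, every subset has $\|u_S\|^2\ge a^2/n$.*

*Proof.* We have $w_F=as/n$ and $\|w_S\|^2\le1/k$. This gives part 1, and part 2 is direct substitution. The remaining claims for fixed advantages follow from part 2.

For recomputed advantages, put $y=j/k$ and $\sigma=\sqrt{y(1-y)}\le1/2$. The retained weights are $(1-y)/(k(\sigma+\varepsilon_a))$ and $-y/(k(\sigma+\varepsilon_a))$, which gives part 4. Also
$$\langle s,w_S\rangle=\frac{2\sigma^2}{\sigma+\varepsilon_a}\le2\sigma a,\qquad\langle s,w_F\rangle=a .$$
Part 3 follows because $a\ge1/2$, and $2\sigma\le\sqrt3/2$ for irregular subsets. When $n=2k$,
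$$\|u_S\|^2-\frac{a^2}n=\frac{\sigma^2}{k(\sigma+\varepsilon_a)}\left(\frac1{\sigma+\varepsilon_a}-2a\right)\ge0.\qquad\square$$

We use the following known facts.

- **Donsker–Varadhan.** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.
- **Transport** (Talagrand, 1996). For every law $\nu$ on $\mathbb R^D$, there is a coupling of $N\sim\gamma$ and $Y\sim\nu$ with $\mathbb E\|Y-N\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$. The coordinate-by-coordinate monotone coupling achieves this and depends measurably on $\nu$.
- **Gebelein's inequality.** If $N,N'\sim\gamma$ are jointly Gaussian with cross-covariance $rI_D$, then $|\mathbb Ef(N)h(N')|\le|r|\,\|f\|_2\|h\|_2$ for mean-zero $f,h\in L^2(\gamma)$.
- **Gaussian Brascamp–Lieb** (Chen et al., 2015, Theorem 1). Suppose $X\in\mathbb R^{D\times n}$ has independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma_{ii}=1$ and $\Sigma\preceq pI$. Then its columns satisfy $\mathbb P(X_i\in A_i\text{ for all }i)\le\prod_i\gamma(A_i)^{1/p}$.
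- **Rectangles.** In a deterministic protocol, the inputs producing a transcript $\tau$ form a product set $\prod_iA_i(\tau)$.

### A.2 Proof of the selection inequality

*Proof of Theorem 1.* Assume $J<\infty$. For $x\in\mathcal X$, put
$$A_x=xx^{\mathsf T}-\operatorname{diag}(x_i^2),\qquad C_x(X)=\sum_{i\ne j}x_ix_j\langle X_i,X_j\rangle .$$
The matrix $A_x$ has zero diagonal and $\|A_x\|_F\le1$. Write $I_i=\mathrm{KL}(\nu_i\|\gamma)$.

**The coupling.** Given $W$, draw $N=[N_1,\dots,N_n]$ with $D$ independent rows of law $\mathcal N(0,I-\lambda A_x)$. Each column has law $\gamma$. Distinct columns have cross-covariance $r_{ij}I_D$, where $r_{ij}=-\lambda x_ix_j$.

Apply the transport coupling separately to each column. This gives $X_i'\sim\nu_i$ with $\mathbb E[\|X_i'-N_i\|^2\mid W]\le2I_i$. The same operation applied to independent Gaussian columns would produce $\bigotimes_i\nu_i$, which is the law of $X$ given $W$. Data processing therefore gives
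$$\mathrm{KL}\big(\mathrm{law}(W,X')\,\|\,\mathrm{law}(W,X)\big)\le-\frac D2\,\mathbb E\ln\det(I-\lambda A_x).\tag{A.1}$$

**An upper bound on the total cancellation.** For each fixed $x$,
$$\mathbb E\exp\big(-\tfrac\lambda2C_x(X)\big)=\det(I+\lambda A_x)^{-D/2}.$$
Let $f(W,X)=-\frac\lambda2C_x(X)+\frac D2\ln\det(I+\lambda A_x)$, with $x=x(W)$. Summing over the possible values of $x$ gives $\mathbb Ee^{f(W,X)}\le|\mathcal X|$. By Donsker–Varadhan and (A.1),
$$-\frac\lambda2\,\mathbb EC_x(X')\le L-\frac D2\,\mathbb E\ln\det(I-\lambda^2A_x^2).$$
Since $-\ln(1-t)\le t+t^2$ on $[0,1/2]$ and $\operatorname{tr}A_x^4\le1$,
$$-\mathbb EC_x(X')\le\frac{2L}\lambda+\lambda D\,\mathbb E\|A_x\|_F^2+\lambda^3D.\tag{A.2}$$

**A lower bound on the added cancellation.** In this step, all expectations are conditional on $W$, and we consider only indices with $x_i\neq0$. Let $\mu_i$ be the mean of $\nu_i$, and write $X_i'-\mu_i=N_i+B_i$. Then $\mathbb EB_i=0$ and $\mathbb E\|B_i\|^2\le2I_i$. With $\Delta_i=D-\mathbb E\|X_i\|^2$,
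$$\mathbb E\langle N_i,B_i\rangle=\tfrac12\big(\mathbb E\|X_i'\|^2-D-\mathbb E\|X_i'-N_i\|^2\big)\ge-\tfrac12\Delta_i-I_i .$$
For $i\ne j$, Gaussian regression gives
$$\mathbb E\langle N_i,N_j\rangle=r_{ij}D,\qquad\mathbb E\langle N_j,B_i\rangle=r_{ij}\,\mathbb E\langle N_i,B_i\rangle .$$
Apply Gebelein's inequality to the coordinates of $\mathbb E[B_i\mid N_i]$ and $\mathbb E[B_j\mid N_j]$, and then use Cauchy–Schwarz. This gives
$$|\mathbb E\langle B_i,B_j\rangle|\le2|r_{ij}|\sqrt{I_iI_j}\le|r_{ij}|(I_i+I_j).$$
Combining the four terms,
$$-x_ix_j\,\mathbb E\langle X_i'-\mu_i,X_j'-\mu_j\rangle\ge\lambda x_i^2x_j^2\Big(D-\frac{\Delta_i+\Delta_j}2-2I_i-2I_j\Big).$$
Conditional independence gives $\mathbb E\langle X_i,X_j\rangle=\langle\mu_i,\mu_j\rangle$. Put $h_i(x)=x_i^2(\|x\|^2-x_i^2)\in[0,x_i^2]$. Summing over $i\ne j$ yields
$$-\mathbb EC_x(X')\ge-\mathbb EC_x(X)+\lambda D\|A_x\|_F^2-\lambda\sum_ih_i(x)\Delta_i-4\lambda\sum_ix_i^2I_i.\tag{A.3}$$

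**Comparison.** Average (A.3) over $W$ and compare it with (A.2). The terms $\lambda D\,\mathbb E\|A_x\|_F^2$ cancel, leaving
$$-\mathbb EC_x(X)\le\frac{2L}\lambda+4\lambda J+\lambda^3D+\lambda\,\mathbb E\sum_ih_i(x)(D-\|X_i\|^2).\tag{A.4}$$

For a standard normal $g$ and $t\ge0$, we have $\ln\mathbb Ee^{t(1-g^2)}=t-\frac12\ln(1+2t)\le t^2$. The exponential-moment bound for a maximum therefore gives
$$\mathbb E\max_{x\in\mathcal X}\sum_ih_i(x)(D-\|X_i\|^2)\le2\sqrt{D\omega L}.$$
The same bound holds with $x_i^2$ in place of $h_i(x)$. Finally,
$$D\|x\|^2-\|Xx\|^2=-C_x(X)+\sum_ix_i^2(D-\|X_i\|^2),$$
so (A.4) and $2(1+\lambda)\le3$ prove (1). $\square$

### A.3 Proof of the bit bounds

*Proof of Theorem 2(a).* Let $m=\lceil CH/\varepsilon^2\rceil$. Publicly draw independent standard Gaussian vectors $p_1,\dots,p_m$ and independent dithers $U_{it}$, uniform on $[-1/2,1/2]$. Holder $i$ sends the nearest integer to $\langle p_t,z_i\rangle/G+U_{it}$ for each $t$.

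A signed unary code uses at most $\sum_t(|\langle p_t,z_i\rangle|/G+3)$ bits. By Gaussian concentration, this exceeds $5m$ with probability at most $e^{-m/2}$. Truncate every message at $5m$ bits. Since $H\ge\ln n$, with probability at least $0.9$ no truncation occurs.

After subtracting the dither from an untruncated message, the selector has $\langle p_t,z_i\rangle/G+e_{it}$. The errors $e_{it}$ are independent, uniform on $[-1/2,1/2]$, and independent of the $p_t$. Combining these values with coefficients $u_S$ gives $m$ independent centered variables with variance
$$v_S=E(S)/G^2+\|u_S\|^2/12$$
and sub-Gaussian norm $O(\sqrt{v_S})$. By Bernstein's inequality and a union bound, with probability at least $0.9$ their empirical second moment lies in $(1\pm\varepsilon/3)v_S$ for every $S$.

Select the subset that minimizes this moment minus $\|u_S\|^2/12$. Lemma 5(1) gives
$$(1-\varepsilon/3)E(\widehat S)\le(1+\varepsilon/3)E_\star+\frac{2\varepsilon G^2}{9k},$$
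which implies (2). $\square$

*Proof of Theorem 2(b).* Rescale so that $G=2$. Let
$$z_i=(s_i,\ X_i/\sqrt D)\in\mathbb R^{1+D},$$
with independent $X_i\sim\gamma$, and pad with zeros to dimension $d$. We will choose $D\asymp H/\varepsilon^2$, so $D/H$ is as large as we wish when $\varepsilon_0$ is small. With probability at least $0.99$, all norms are at most $2$. We have
$$E(S)=\bar E(S)-\frac{\Gamma(S)}D,$$
where
$$\bar E(S)=\langle s,u_S\rangle^2+\|u_S\|^2,\qquad\Gamma(S)=D\|u_S\|^2-\|Xu_S\|^2 .$$
The mean error $\bar E(S)$ depends only on the number of successes in $S$. By Lemma 5, its minimum $\bar E_\star$ is at most $1/k$. For $k>250$, it is attained at some success count $j\in[k/4,3k/4]$.

**The oracle's gain.** We claim that, for an absolute $c_1\in(0,1]$ and with probability at least $0.99$,
$$E_\star\le\bar E_\star-\frac{c_1}k\sqrt{H/D}.\tag{A.5}$$

For a subset with $j$ successes, split $u_S=u^++u^-$ into its success and failure coordinates. Both parts have squared norm at most $1/k$. By Lemma 5(4), the values of $u^-$ on retained and discarded failures differ by at least $1/(4k)$. There are at least $k/4$ failures of each kind, so $\|u^-\|^2\ge c/k$.

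Fix the retained failures and put $v=Xu^-/\|Xu^-\|$. The projections $\langle X_i,v\rangle$ of the successes are independent standard normals. Retain the $j$ successes with the smallest projections, and put $T=-\langle Xu^+,v\rangle$. Their components orthogonal to $v$ are independent of this choice. Hence
$$\|Xu_S\|^2=(\|u^-\|\chi-T)^2+\|u^+\|^2\chi'^2,$$
where $\chi^2$ and $\chi'^2$ are chi-square variables with $D$ and $D-1$ degrees of freedom.

The variable $T$ is a maximum of at most $e^H$ centered Gaussians, each with variance at most $1/k$. Thus $\mathbb ET\le\sqrt{2H/k}$ and $\operatorname{Var}T\le1/k$.

For a lower bound, $\mathbb ET$ is at least $1/(4k)$ times the expected sum of the largest $j$ among $n/2$ standard normals. This expectation is unchanged when $j$ is replaced by $j'=\min(j,n/2-j)\ge k/4$. Take one maximum from each of $j'$ disjoint blocks of size $\lfloor n/(2j')\rfloor\ge\max(2,n/(3k))$. This gives
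$$\mathbb ET\ge c\sqrt{\ln(en/k)}\ge c\sqrt{H/k}.$$
When $H$ is large, Chebyshev's inequality for $T$, $\chi^2$, and $\chi'^2$ now shows that, with probability at least $0.99$,
$$\Gamma(S)\ge\big(c\sqrt{DH}-C\sqrt D-CH\big)/k .$$
This proves (A.5) once $H$ and $D/H$ exceed absolute constants.

**The protocol's gain.** Set $D=\lfloor(c_1/10)^2H/\varepsilon^2\rfloor$. By averaging, fix the protocol's randomness so that (2) and (A.5) hold together with probability at least $0.6$. On that event,
$$E(\widehat S)\le E_\star+\frac{5\varepsilon}k\le\bar E_\star-\frac{c_1}{2k}\sqrt{H/D}.$$
Then $\widehat S$ is regular by Lemma 5(3), and $\Gamma(\widehat S)\ge c_1\sqrt{DH}/(2k)$.

Put $\xi=(\sqrt k/3)\,u_{\widehat S}$ if $\widehat S$ is regular, and $\xi=0$ otherwise. By Lemma 5,
$$\|\xi\|\le1,\qquad\xi_i^2\le1/k\ \ (i\in\widehat S),\qquad\xi_i^2\le1/n\ \ (i\notin\widehat S).$$
For $\Phi=D\|\xi\|^2-\|X\xi\|^2$ and $c_2=c_1/30$, we have shown that
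$$\mathbb E\Phi_+\ge c_2\sqrt{DH}.\tag{A.6}$$

**Removing failed runs.** Theorem 1 bounds a signed expectation, so we reveal a little more information to discard runs with negative gain. Let $P\in\mathbb R^{r\times D}$ have independent $\mathcal N(0,1/D)$ entries. Put $Y_i=PX_i+\zeta_i$, with independent $\zeta_i\sim\mathcal N(0,I_r)$. Let $W=(\tau,P,Y_1,\dots,Y_n)$, where $\tau$ is the transcript. The rectangle property implies that the $X_i$ are independent given $W$.

Given $X$, the vector $\sum_i\xi_iY_i$ has law $\mathcal N\big(0,(\|X\xi\|^2/D+\|\xi\|^2)I_r\big)$. Therefore
$$D\Big(2\|\xi\|^2-\tfrac1r\big\|\textstyle\sum_i\xi_iY_i\big\|^2\Big)$$
is a function of $W$ with conditional mean $\Phi$ and conditional variance at most $2(\|X\xi\|^2+D)^2/r$. Since $\xi$ takes at most $e^{2H}$ values and $D\ge H$, Gaussian concentration gives $\mathbb E\|X\xi\|^4\le CD^2$.

The conditional mean $\bar\Phi=\mathbb E[\Phi\mid W]$ minimizes mean squared error, so $\mathbb E|\Phi-\bar\Phi|\le CD/\sqrt r$. Set $x=\xi\,\mathbf 1\{\bar\Phi>0\}$. By (A.6),
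$$\mathbb E\big[D\|x\|^2-\|Xx\|^2\big]=\mathbb E\bar\Phi_+\ge c_2\sqrt{DH}-CD/\sqrt r.\tag{A.7}$$

**The information cost.** Given $\tau$, the relative entropy of $X_i$ from $\gamma$ is $\ell_i=-\ln\gamma(A_i(\tau))$. Fix a set $U$ of holders and the inputs outside $U$. At most $2^{|U|b}$ transcripts remain possible, and each has conditional probability $\exp(-\sum_{i\in U}\ell_i)$. Hence
$$\mathbb E\exp\Big(\sum_{i\in U}\ell_i\Big)\le2^{|U|b}.$$
Summing over size-$k$ sets and applying Jensen's inequality gives $\mathbb E\sum_{i\in\widehat S}\ell_i\le kb+H$. Taking $U=F$ gives $\mathbb E\sum_i\ell_i\le nb$. Thus
$$\mathbb E\sum_i\xi_i^2\ell_i\le2b+H/k.\tag{A.8}$$

Given $\tau$, revealing $(P,Y_i)$ increases the expected relative entropy by its mutual information with $X_i$. That information is at most
$$\tfrac12\mathbb E[\|PX_i\|^2\mid\tau]=\frac r{2D}\,\mathbb E[\|X_i\|^2\mid\tau].$$
The vector $\xi$ is determined by $\tau$, and $\mathbb E\max_i\|X_i\|^2\le CD$. Consequently $J\le2b+H/k+Cr$.

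**Choice of constants.** Apply Theorem 1 with $L\le2H$, $\omega\le1/k$, $\lambda=K\sqrt{H/D}$, and $r=\lceil\eta D\rceil$. Combine it with (A.7) and divide by $\sqrt{DH}$:
$$c_2\le\frac{8Kb}D+\frac4K+CK\eta+(4K+K^3)\frac HD+\frac C{\sqrt{\eta H}}+\frac5{\sqrt k}.$$
Choose $K$ large, then $\eta$ small, then $\varepsilon_0$ small and $k_0$ large. These choices ensure $\lambda\le1/2$ and $\eta D\ge1$, and they make the last five terms sum to at most $c_2/2$. Hence $b\ge c_2D/(16K)\ge cH/\varepsilon^2$.

If every transcript has at most $B$ bits, then $\mathbb E\sum_i\ell_i$ is the entropy of $\tau$ and is at most $B$. We may then replace the right side of (A.8) by $B/k$. The same argument gives $B\ge ckH/\varepsilon^2$. $\square$

### A.4 Proof of the row bounds

Since $\psi(1+t)=\int_0^tv(1+v)^{-2}\,dv$,
$$\psi(1+Kt)\le K^2\psi(1+t)\qquad(K\ge1).\tag{A.9}$$
Fix $0<\theta\le1/4$.

*Proof of Theorem 3, upper bound.* For a sketch with independent $\mathcal N(0,1/m)$ entries, the sketched error of $S$ is distributed as $E(S)\chi_m^2/m$. If $E_\star=0$, its minimizer has zero error almost surely.

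Otherwise, put $\rho_1=1+(1-\theta)(\rho-1)$ and compare all sketched errors with $(\rho/\rho_1)E_\star$. By the chi-square Chernoff bound, a subset with $E(S)>\rho E_\star$ falls below this level with probability at most $e^{-m\psi(\rho_1)/2}$. Use Chebyshev's inequality for an optimal subset, noting that $\rho/\rho_1-1\ge\theta(1-1/\rho)$. By (A.9), the total failure probability is at most
$$\exp\big(H-\tfrac m2(1-\theta)^2\psi(\rho)\big)+\frac2{m\theta^2(1-1/\rho)^2}.$$
Take $m=\lceil2H/((1-\theta)^3\psi(\rho))\rceil$. The first term tends to zero. The second does too: if $\rho\le2$, then $\psi(\rho)\le C(1-1/\rho)^2$, and if $\rho>2$, then $m\ge2H/\ln\rho\to\infty$. Let $\theta\downarrow0$. $\square$

*Proof of Theorem 3, lower bound.* Define $\beta\in(0,1)$ by
$$\frac1{1-\beta}=1+\frac{\rho-1}{1-2\theta},$$
and let $\Psi(t)=-\ln(1-t)-t$. By (A.9), $\Psi(\beta)\le\psi(\rho)/(1-2\theta)^2$. Suppose a successful selector uses $m$ rows, and put
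$$\alpha=m\Psi(\beta)/(2H).$$
We may assume $\alpha\le1$, since otherwise the required bound already holds.

**Reduction to estimation.** Draw a uniform balanced subset $S_0$ and put $x=u_{S_0}/\|u_{S_0}\|$. Let $X\in\mathbb R^{D\times n}$ have independent $\mathcal N(0,I-\beta xx^{\mathsf T})$ rows, and set $z_i=(Ms_i,X_i/\sqrt D)$. As $D\to\infty$ with all else fixed,
$$E(S)\longrightarrow M^2\langle s,u_S\rangle^2+\|u_S\|^2-\beta\langle u_S,x\rangle^2$$
in probability, simultaneously for all $S$.

Choose $M$ so large that every subset with $\langle s,u_S\rangle\ne0$ has limiting ratio above $\rho$. All remaining subsets have the same $\|u_S\|$, by Lemma 5. Put $\hat x=u_{\widehat S}/\|u_{\widehat S}\|$. If such a subset has $\langle\hat x,x\rangle^2\le\theta$, its limiting ratio is at least $(1-\beta\theta)/(1-\beta)>\rho$. For large $D$, success therefore implies $\mathbb E\langle\hat x,x\rangle^2\ge\theta/2$.

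The first coordinate of the gradients is known. Orthogonalize the remaining part of each query against the earlier queries. Given $x$ and the past, each new unit direction returns a fresh $\mathcal N(0,I-\beta xx^{\mathsf T})$ vector. So the selector can be simulated from a matrix $Y\in\mathbb R^{m\times n}$ of $m$ independent samples.

Let $x'$ be an independent draw from the posterior of $x$ given $Y$. Then
$$\mathbb E[\langle\hat x,x\rangle^2\mid Y]\le\big\|\mathbb E[xx^{\mathsf T}\mid Y]\big\|_F=\mathbb E[\langle x,x'\rangle^2\mid Y]^{1/2}.$$
Thus $\mathbb E\langle x,x'\rangle^2\ge\theta^2/4$. We reach a contradiction if $\mathbb P(|\langle x,x'\rangle|\ge\theta/4)\to0$.

**A truncated second moment.** Relative to the law $Q$ of independent standard Gaussian samples, the likelihood is
$$\mathcal L_x=(1-\beta)^{-m/2}\exp\Big(-\frac{\beta\|Yx\|^2}{2(1-\beta)}\Big).$$
Under the planted law, $\ln\mathcal L_x$ has mean $\alpha H$ and variance $m\beta^2/2\le2H$. It therefore exceeds $\Lambda=\alpha H+H^{2/3}$ with probability $o(1)$. The same holds for $x'$, because $(x',Y)$ and $(x,Y)$ have the same law. The prior average $\bar{\mathcal L}$ of the likelihoods is below $1/H$ with planted probability at most $1/H$.

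For fixed $x,x'$, put $q=|\langle x,x'\rangle|$ and $\kappa=2q/(1+q)$. The two leading eigenvalues of $xx^{\mathsf T}+x'x'^{\mathsf T}$ are $1\pm q$, and the others vanish. A Gaussian integral gives
$$\mathbb E_Q(\mathcal L_x\mathcal L_{x'})^{1-\kappa/2}=\left(\frac{(1-\beta)^\kappa}{1-\beta\kappa}\right)^{m/2}=\exp\Big(\frac m2\Psi(\beta\kappa)-\kappa\alpha H\Big).$$
When both likelihoods are at most $e^\Lambda$, their product is at most $e^{\kappa\Lambda}(\mathcal L_x\mathcal L_{x'})^{1-\kappa/2}$. The triple $(x,x',Y)$ has density $\mathcal L_x\mathcal L_{x'}/\bar{\mathcal L}$ relative to two independent prior draws and $Q$. Hence
$$\mathbb P(q\ge\theta/4)\le o(1)+He^{H^{2/3}}\,\Xi,\qquad\Xi=\mathbb E_0\big[\mathbf 1\{q\ge\theta/4\}\,e^{m\Psi(\beta\kappa)/2}\big],\tag{A.10}$$
where the subscript $0$ denotes independent prior draws. It suffices to show that $\Xi\le e^{-\Omega(H)}$.

**Overlap bounds.** Put $p=k/n$. The subsets $S,S'$ corresponding to $x,x'$ satisfy
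$$\langle x,x'\rangle=\frac{|S\cap S'|-pk}{k(1-p)}.$$
Balanced subsets make up at least a $1/(k+1)$ fraction of all size-$k$ subsets. For $0<t\le1$, it follows that
$$\mathbb P_0(\langle x,x'\rangle\ge t)\le(k+1)2^kp^{tk}\le(k+1)(2e)^ke^{-tH}.\tag{A.11}$$
Negative overlaps have magnitude at most $p/(1-p)$. Hoeffding's inequality for sampling without replacement also gives $\mathbb P_0(q\ge t)\le2(k+1)e^{-kt^2/2}$. Use (A.11) when $p$ is below a small constant depending on $\theta$, and Hoeffding's bound otherwise. For large $k$ and some $c_\theta\in(0,1)$, this yields
$$\mathbb P_0(q\ge\theta/4)\le e^{-c_\theta H}.\tag{A.12}$$

**The three cases.** First, (A.12) always gives $\Xi\le e^{(\alpha-c_\theta)H}$. Taking $\theta=1/4$ rules out $\alpha\le c_{1/4}/2$, which proves $m^*(\rho)\ge cH/\psi(\rho)$.

Second, suppose $p\to0$ and $\alpha\le1-\theta$. The series $\Psi(t)=\sum_{l\ge2}t^l/l$ gives
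$$\Psi(\beta\kappa)\le\kappa^2\Psi(\beta)\le q\Psi(\beta).$$
Here $k=o(H)$, and the overlap takes at most $k+1$ values. By (A.11), $\Xi\le\exp(-\theta^2H/4+o(H))$.

Third, suppose $\rho\to\infty$, $p$ is bounded away from zero, and $\alpha\le1-\theta$. Then $m=o(H)$ and $H\asymp n$. Fix a small $\eta>0$. For $q\le1-\eta$, we have $\Psi(\beta\kappa)\le\Psi(1-\eta/2)$. By (A.12), these overlaps contribute at most $e^{-c_\theta H+o(H)}$.

The vectors $x'$ with $q>1-\eta$ lie in two spherical caps. Within one cap, any two of the corresponding subsets differ in at most $8\eta k$ positions. For small enough $\eta$, there are therefore at most $e^{\theta H/2}$ such subsets. They contribute at most
$$(k+1)\,e^{(\alpha-1+\theta/2)H}=e^{-\Omega(H)}.$$

By passing to subsequences, the last two cases cover both hypotheses of (3). In each, eventually $\alpha>1-\theta$, and so
$$m\ge2(1-\theta)(1-2\theta)^2H/\psi(\rho).$$
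Let $\theta\downarrow0$. $\square$

### A.5 Proof of the threshold at $n$ bits

*Proof of Theorem 4, upper bound.* For a balanced subset, let $y_i=1$ on the subset and $y_i=-1$ elsewhere. Then
$$g_S-g_F=\frac an\sum_iy_is_iz_i=\frac1n\sum_iy_i(as_iz_i-g_F).$$
The vectors $as_iz_i$ have mean $g_F$. Cauchy–Schwarz therefore gives
$$R(S)\le E(S)\le a^2G^2-\|g_F\|^2\le nV.$$

Fix $\delta>0$ and publicly draw a standard Gaussian vector $g$. Holder $i$ sends the first $b$ binary digits of $\langle g,z_i\rangle/\sqrt\delta$ modulo one. Call this number $t_i$. Select the balanced subset for which $\sum_iy_is_it_i$ is closest to an integer.

A perfect subset is within $n2^{-b}$ of an integer. So the unrounded sum of the selected subset is within $2n2^{-b}$ of an integer. If $R(S)>\delta$, the unrounded sum for $S$ is Gaussian with variance at least one, and its density modulo one is at most $2$. Such a subset is selected with probability at most $8n2^{-b}$. A union bound gives
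$$\mathbb ER(\widehat S)\le\delta+8n2^{n-b}\cdot nV.$$
Let $\delta\downarrow0$. $\square$

*Proof of Theorem 4, lower bound.* Draw a uniform balanced subset $S_0$, and put $x=u_{S_0}/\|u_{S_0}\|\in\{\pm n^{-1/2}\}^n$. There are $\binom{n/2}{n/4}^2\ge2^n/n$ choices. Let $X$ have $D$ independent Gaussian rows with covariance
$$\Sigma_x=\frac n{n-1}(I-xx^{\mathsf T}),$$
which has unit diagonal.

**The hard groups.** Fix $0<V'<V$, choose $t>1$ with $t^2(1+(n-2)V')<a^2G^2$, and set
$$z_i=\frac ta\Big(\sqrt{1-V'}\,s_i,\ \sqrt{(n-1)V'/D}\;X_i\Big).$$
Since $Xx=0$ and $\langle s,x\rangle=0$, the subset $S_0$ has zero error. As $D\to\infty$,
$$\|g_F\|^2\to t^2>1,\qquad a^2\|z_i\|^2\to t^2(1+(n-2)V')<a^2G^2 .$$
So the group lies in the required class with probability tending to one. Put $q_S=|\langle u_S,x\rangle|/\|u_S\|$. By Lemma 5(5), simultaneously for all $S$,
$$R(S)\longrightarrow\frac{1-V'}{a^2}\langle s,u_S\rangle^2+\frac{nV'}{a^2}\|u_S\|^2(1-q_S^2)\ \ge\ V'(1-q_S^2).\tag{A.13}$$

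**Information in the transcript.** Fix the protocol's randomness. Let $P_x(\tau)$ be the probability of a transcript under the planted law, and let $Q(\tau)=\prod_i\gamma(A_i(\tau))$ be its probability for independent columns. Brascamp–Lieb with $p=n/(n-1)$ gives $P_x(\tau)\le Q(\tau)^{1-1/n}$. Rearranging,
$$\log_2\frac{P_x(\tau)}{Q(\tau)}\le\frac1{n-1}\log_2\frac1{P_x(\tau)}.$$
There are at most $2^{nb}$ transcripts. Measured in bits,
$$I(x;\tau)\le\mathbb E_x\mathrm{KL}(P_x\|Q)\le\frac{nb}{n-1}.\tag{A.14}$$

**From information to error.** Let $h_2$ be binary entropy, and put $\varphi(q)=1-h_2((1-q)/2)$. Fix a unit vector $v$, and first let $x$ be uniform on the whole cube $\{\pm n^{-1/2}\}^n$. Concavity of $y\mapsto\ln\cosh\sqrt y$ gives
$$\mathbb Ee^{\lambda n\langle v,x\rangle}=\prod_i\cosh(\lambda\sqrt n\,v_i)\le(\cosh\lambda)^n .$$
The Chernoff bound is therefore $\mathbb P(|\langle v,x\rangle|\ge q)\le2\cdot2^{-n\varphi(q)}$. Since $0\le\varphi\le1$, integrating this tail gives
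$$\mathbb E\,2^{n\varphi(|\langle v,x\rangle|)}\le1+2n\ln2\le2n .$$
Under our prior, the same expectation is at most $2n^2$.

Apply Donsker–Varadhan to the joint law of $(x,\tau)$ and the product of its marginals. With (A.14), this gives
$$\mathbb E\varphi(q_{\widehat S})\le\frac b{n-1}+\frac{\log_2(2n^2)}n .$$
The standard inequality $h_2(y)\le2\sqrt{y(1-y)}$ implies $1-q^2\ge(1-\varphi(q))^2$. By Jensen's inequality,
$$\mathbb E(1-q_{\widehat S}^2)\ge\left(1-\frac b{n-1}-\frac{\log_2(2n^2)}n\right)_+^2 .$$
This bound holds for every protocol and every $D$. Combine it with (A.13), let $D\to\infty$, and then let $V'\uparrow V$. $\square$
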